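# The Cost of Discarding Instruments from a Logistic Propensity Score Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate selection methods such as that of Zhou and Jia (2021) discard the instruments and then fit a parametric propensity score model to the remaining covariates. We determine how accurate this last step can be when the full propensity score is logistic, the instruments are independent of the retained covariates and potential outcomes, and selection is perfect. The logistic refit gives an inconsistent treatment effect estimator in every simulation design of Zhou and Jia. We then consider all weights that depend continuously on the unknown instrument distribution through $d$ parameters. For bounded outcomes, we find their smallest worst-case asymptotic bias up to a universal constant, for every $d$, every confounder distribution and every bound on instrument strength. Zero bias requires one parameter for each value of the confounder index, however weak the instruments are. For an $\mathcal N(0,a^2)$ index and unrestricted instruments, bias $n^{-1/2}$ requires $(2a/(3\pi^2)+o(1))(\log n)^{3/2}$ parameters, and this many suffice. If the index takes infinitely many values, no estimator of the reduced log-odds based on the retained data is uniformly $\sqrt n$-consistent in $L^2$.

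## 1 Introduction

In an observational study, an estimator of the average treatment effect (ATE) must adjust for confounders. Adjusting also for instruments, which predict only the treatment, increases its variance (Hahn, 2004; Brookhart et al., 2006). The outcome-adaptive lasso (Shortreed and Ertefaie, 2017) and causal ball screening (Tang et al., 2023) are designed to remove them.

The propensity score adapted covariate selection (PACS) of Zhou and Jia (2021) does so without an outcome model. Given a correct parametric propensity score and "linear association" conditions, it selects the confounders and outcome predictors consistently. It then fits a logistic regression to the selected covariates and uses inverse probability weighting (IPW). The theory covers the selection, but not this last step.

The difficulty is that logistic models are not collapsible (Gail et al., 1984). Wang and Louis (2003) found the exceptional "bridge" distributions for which averaging out an independent term preserves the logistic form. Tang et al. (2023) assume a logistic model directly for the reduced propensity score when deriving their oracle distribution. Clivio et al. (2026) study the overlap gained by reducing Gaussian covariates in generalized linear models. We know of no earlier lower bound on the bias that remains when the working model may be chosen freely.

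In this paper, we assume a logistic full model, independent instruments and perfect selection, and prove three results.

- **The logistic refit is inconsistent.** This happens already with Gaussian covariates and linear outcomes. For any bounded nonconstant instrument index, there are confounders for which the bias nearly equals the whole range of the ATE (Theorem 1).
- **No choice of working model avoids the problem.** For bounded outcomes, we determine within a factor $25/4$ the minimax bias of weights with $d$ continuous parameters. It is positive whenever the confounder index takes more than $d$ values. For unrestricted instruments, we find the minimax log-odds error exactly (Theorem 2).
- **The parametric rate is lost.** If the index takes infinitely many values, the reduced log-odds cannot be estimated uniformly at rate $n^{-1/2}$ in $L^2$ from the retained data (Theorem 3).

The main observation is that reduced propensity scores correspond, after explicit changes of variables, to holomorphic self-maps of the unit disc. We then use the Borsuk–Ulam and Blaschke product method of Fisher and Micchelli (1980); see Osipenko (2000) for related classes on a strip. Our way of counting parameters is that of DeVore et al. (1989). These tools are classical. The contribution is the reduction to them and the resulting statistical bounds.

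Section 2 describes the model. Section 3 states the results, and Section 4 evaluates them in three designs. Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Weighting after Covariate Selection

### 2.1 Causal Model

Let $D$ be a binary treatment, $(Y^T,Y^C)$ the potential outcomes, $Y=DY^T+(1-D)Y^C$ and $\mathrm{ATE}=\mathrm E[Y^T-Y^C]$. The target covariates $\mathbf X_{\mathcal A}\in\mathbb R^{p_0}$ consist of the confounders $\mathbf U$ and the outcome predictors. Their covariance matrix is finite and invertible. The instruments are denoted by $\mathbf I$. Spurious covariates play no role after selection and are omitted.

**Assumption 1.** $\mathbf I$ is independent of $(\mathbf X_{\mathcal A},Y^T,Y^C)$.

**Assumption 2.** With $\sigma(t)=1/(1+e^{-t})$,
$$\mathrm P(D=1\mid \mathbf X_{\mathcal A},\mathbf I,Y^T,Y^C)=\sigma(Z+W),\qquad Z=\alpha_0+\alpha_{\mathcal U}^\top\mathbf U,\quad W=\alpha_{\mathcal I}^\top\mathbf I .$$

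These imply Assumptions 1–3 of Zhou and Jia (2021). We call $Z$ the confounder index and $W$ the instrument index. If $W$ has law $\nu$, treatment is unconfounded given $\mathbf X_{\mathcal A}$, with *reduced propensity score* $g_\nu(Z)$ and reduced log-odds $\psi_\nu(Z)$, where
$$g_\nu(t)=\int\sigma(t+w)\,d\nu(w),\qquad \psi_\nu=\log\frac{g_\nu}{1-g_\nu}.$$

**Condition 1 (Linear association).** All coefficients in the linear projections of $Y^T$ and of $Y^C$ on $\mathbf X_{\mathcal A}$ are nonzero.

**Remark 1.** Condition 1 does not affect worst-case bias over outcomes in $[-1,1]$. The coefficient vectors of bounded functions of $\mathbf X_{\mathcal A}$ form a dense subspace of $\mathbb R^{p_0}$, hence the whole space. So some function $m_0$ with $|m_0|\le1$ has no zero coefficient. Replacing each potential outcome $Y'$ by $(1-\epsilon)Y'+\epsilon m_0(\mathbf X_{\mathcal A})$ gives Condition 1 for all but finitely many $\epsilon\in(0,1)$.

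### 2.2 Weighting Schemes

Let $q(\mathbf X_{\mathcal A})$ be the population logistic regression of $D$ on $\mathbf X_{\mathcal A}$. Suppose the covariates are bounded or Gaussian, the outcomes have finite variance, and selection is consistent. By the uniform law of large numbers, the final PACS estimator converges in probability to
$$\Delta^*=\frac{\mathrm E[DY/q]}{\mathrm E[D/q]}-\frac{\mathrm E[(1-D)Y/(1-q)]}{\mathrm E[(1-D)/(1-q)]}.$$

To describe possible replacements, fix the law of $\mathbf X_{\mathcal A}$ and the index $Z$, and treat both as known. For $0<b\le\infty$, let $\mathcal P_b$ be the set of probability laws on $(-b,b)$, with the topology of weak convergence. The number $b$ bounds the strength of the instruments.

**Definition 1.** A *$d$-parameter scheme* consists of a continuous map $\theta:\mathcal P_b\to\mathbb R^d$ and real weights $w_1(\mathbf x;\theta)$, $w_0(\mathbf x;\theta)$ that are measurable in $\mathbf x$. Its population value is $\mathrm E[Dw_1Y-(1-D)w_0Y]$, with the weights evaluated at $(\mathbf X_{\mathcal A};\theta(\nu))$.

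The weights may depend on $\theta$ in any way. The definition covers any link, basis functions, stratification or calibration whose population parameters vary continuously with $\nu$. For bounded covariates, the logistic refit is a scheme with $d=p_0+3$, counting the intercept and the two normalizing constants. Some continuity requirement is needed, because otherwise one real number could encode $\nu$.

The largest absolute bias over outcomes in $[-1,1]$ is
$$\mathrm{Bias}(\nu)=\mathrm E\big|g_\nu(Z)w_1-1\big|+\mathrm E\big|(1-g_\nu(Z))w_0-1\big|, \tag{1}$$
as is seen by choosing the outcomes to be suitable signs. Define
$$R_d=\inf_{d\text{-parameter schemes}}\ \sup_{\nu\in\mathcal P_b}\mathrm{Bias}(\nu).$$
For $1\le r\le\infty$, define similarly
$$\delta_{d,r}=\inf_{\theta,\ell}\ \sup_{\nu\in\mathcal P_b}\big\|\ell(\mathbf X_{\mathcal A};\theta(\nu))-\psi_\nu(Z)\big\|_r ,$$
where $\theta$ is as in Definition 1 and $\ell$ is any working model for the log-odds. Norms are taken under the law of $\mathbf X_{\mathcal A}$.

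## 3 Limits of Post-Selection Weighting

### 3.1 The Logistic Refit

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. The following are true whether or not the refit has an intercept.*

1. *Let all covariates be independent standard normal, with $\alpha_0=0$, $a=\|\alpha_{\mathcal U}\|_2>0$ and $v=\|\alpha_{\mathcal I}\|_2>0$. Let the regressions of $Y^T,Y^C$ on $\mathbf X_{\mathcal A}$ be linear, with slopes $\beta^T,\beta^C$. Then*
$$\Delta^*-\mathrm{ATE}=c(a,v)\,\alpha_{\mathcal U}^\top(\beta^T_{\mathcal U}+\beta^C_{\mathcal U}),\qquad c(a,v)>0 .$$
*When this bias is nonzero, its ratio to the bias of the unadjusted difference in means tends to $1$ as $a\to\infty$ with $v$ fixed.*

2. *Let $W$ be any bounded nonconstant instrument index, and let $a,\epsilon>0$. There are two bounded confounders with $|Z|\le a$, and outcomes in $[-1,1]$ satisfying Condition 1, such that $\mathrm{ATE}>2-\epsilon$ and $\Delta^*<-2+\epsilon$.*

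(Proof in Appendix)

**Remark 2.** The inner product in part 1 is positive in every simulation design of Zhou and Jia (2021). We do not claim that the bias is large at their parameter values. Part 2 uses the familiar instability of misspecified inverse weights (Kang and Schafer, 2007). Here the full model is correct and has strict overlap, so the misspecification comes entirely from discarding the instruments.

### 3.2 The Class of Reduced Propensity Scores

Let $\mathbb S=\{t\in\mathbb C:|\mathrm{Im}\,t|<\pi\}$ and $\chi_\nu(t)=\psi_\nu(t)-t/2$. The first lemma shows that the functions $\chi_\nu$ are, apart from their behavior at $\pm\infty$, all real holomorphic maps between two strips.

**Lemma 1.**

1. *For every law $\nu$ on $\mathbb R$, the function $\chi_\nu$ extends holomorphically to $\mathbb S$, with $|\mathrm{Im}\,\chi_\nu|<\pi/2$.*
2. *If $\chi$ is bounded and holomorphic on $\mathbb S$, real on $\mathbb R$, and satisfies $|\mathrm{Im}\,\chi|\le\pi/2$, then $\chi=\chi_\nu$ for a unique law $\nu$ on $\mathbb R$.*
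3. *If $\chi_{\nu_k}\to\chi_\nu$ pointwise on $\mathbb R$, then $\nu_k\to\nu$ weakly.*

The second lemma reduces instruments of bounded strength to unrestricted ones. Put
$$\kappa=\tanh(b/2),\qquad h(t)=2\,\mathrm{artanh}\big(\kappa\tanh(t/2)\big).$$
Then $h$ is an increasing homeomorphism from $\mathbb R$ onto $(-b,b)$. For $b=\infty$, we have $\kappa=1$ and $h(t)=t$.

**Lemma 2.** *Let $W\sim\nu\in\mathcal P_b$, and let $\tilde\nu$ be the law of $h^{-1}(W)$. For real $t$ and $\tau=h(t)$,*
$$\psi_\nu(t)=t+h\big(\chi_{\tilde\nu}(\tau)-\tau/2\big). \tag{2}$$

(Proofs in Appendix)

### 3.3 The Best Scheme with $d$ Parameters

For $s\in\mathbb R^d$, define
$$\Pi_s(t)=\prod_{j=1}^d\Big|\tanh\frac{t-s_j}{4}\Big|,\qquad Q_d=\inf_{s\in\mathbb R^d}\mathrm E\,\Pi_s(h(Z)).$$

**Theorem 2.** *Under Assumptions 1 and 2, the following hold for every law of $Z$ and every $d\ge1$.*

1. *For every $0<b\le\infty$,*
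$$\tfrac{8}{25}\,\kappa\,Q_d\ \le\ R_d\ \le\ 2\kappa\,Q_d .$$
2. *If $b<\infty$ or $Z$ is bounded, the constant $8/25$ can be replaced by $16/9-o(1)$ as $d\to\infty$.*
3. *If $b=\infty$, then for every $1\le r\le\infty$,*
$$\delta_{d,r}=\inf_{s\in\mathbb R^d}\big\|2\,\mathrm{artanh}\,\Pi_s(Z)\big\|_r .$$

(Proof in Appendix)

**Remark 3.** The lower bounds need only one scalar instrument with a known coefficient. The full propensity score is the same known logistic function throughout, and only the marginal law of the instrument varies.

### 3.4 Arbitrary Estimators

Zhou and Jia (2021) start from a $\sqrt n$-consistent estimator of the full propensity score. The next theorem shows that this rate need not survive discarding the instruments. It assumes neither continuity nor a parametric form for the estimator.

**Theorem 3.** *Under Assumptions 1 and 2, fix the law of $(\mathbf X_{\mathcal A},Y^T,Y^C)$. There is a universal $c>0$ such that, for all $0<b\le\infty$, all $n,d\ge1$, and every estimator $\hat\ell$ computed from $n$ independent copies of $(\mathbf X_{\mathcal A},D,Y)$,*
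$$\sup_{\nu\in\mathcal P_b}\mathrm P_\nu\left(\|\hat\ell-\psi_\nu(Z)\|_2^2\ \ge\ c\min\Big\{\frac dn,\ \frac{\kappa^2Q_d^2}{d^2}\Big\}\right)\ge\frac14 .$$

(Proof in Appendix)

## 4 Three Covariate Designs

Let $K(k)=\int_0^{\pi/2}(1-k^2\sin^2u)^{-1/2}du$, and let
$$M(k)=\frac{\pi K(\sqrt{1-k^2})}{2K(k)}$$
be the Grötzsch modulus. Let $d_n$ be the smallest $d$ with $R_d\le n^{-1/2}$. It is the number of parameters needed to bring the worst-case bias down to the order of the sampling error.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold.*

1. *For every $0<b\le\infty$, we have $R_d=0$ (equivalently, $Q_d=0$) if and only if $Z$ is supported on at most $d$ points.*

2. *Let $Z$ be supported on $[-a,a]$, with density bounded away from zero there, and put $\Lambda=M\big(\tanh(a/2)\tanh(b/2)\big)$. Then*
$$R_d\asymp e^{-\Lambda d},\qquad d_n=\frac{\log n}{2\Lambda}+O(1).$$
*If $b=\infty$, then also $M(\tanh\delta_{d,\infty})=d\,M(\tanh(a/2))$.*

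3. *If $Z\sim\mathcal N(0,a^2)$ and $b=\infty$, then*
$$\log R_d=-\frac12\Big(\frac{3\pi^2d}{2a}\Big)^{2/3}+O(d^{1/3}),\qquad d_n\sim\frac{2a}{3\pi^2}(\log n)^{3/2}.$$

(Proof in Appendix)

To illustrate part 1, take $k$ binary confounders whose $2^k$ configurations have positive probabilities and distinct index values. With one instrument, the correct logistic model has $k+2$ parameters. Once that instrument is discarded, an unbiased scheme needs $2^k$ parameters, however small $b$ is.

In the design of part 2 with $b=\infty$, the exact formula gives $\delta_{1,\infty}=a/2$ and $\delta_{2,\infty}=\frac12\log\cosh(a/2)$. Thus every two-parameter model has a worst-case error in the odds of at least a factor $\sqrt{\cosh(a/2)}$.

Part 1 and Theorem 3 rule out uniform $\sqrt n$-consistency whenever $Z$ has infinite support, since $d$ may be fixed arbitrarily large. Taking $d$ to be about $d_n/2$ gives squared-error lower bounds of order $(\log n)/n$ and $(\log n)^{3/2}/n$ in the designs of parts 2 and 3.

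## 5 Discussion

These results do not contradict the selection theorem of Zhou and Jia (2021). They show that it cannot in general be extended to consistency of the final estimator. For continuous confounders and arbitrary bounded outcomes, no scheme with a fixed number of parameters repairs this. On the other hand, in the designs of Corollary 1 the required number grows at most like a power of $\log n$.

Theorem 2 concerns population bias, and its upper bound treats $Z$ and its law as known. We have not analyzed the sampling variance of the optimal scheme. Theorem 3 is only a lower bound, and it concerns the propensity score. Neither theorem rules out $\sqrt n$-consistent estimation of the ATE by other methods.

When the full logistic model can be fitted, one can avoid the refit by using
$$\hat g(\mathbf x)=\frac1n\sum_{i=1}^n\sigma\big(\hat Z(\mathbf x)+\hat W_i\big).$$
This removes a unit's own instruments from its weight but keeps their empirical distribution, so it lies outside both lower bounds. It would be useful to find the analogue of Theorem 2 for the probit link, where Lemma 1 is unavailable.

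## 6 Appendix

### Proof of Theorem 1

*Part 1.* Write $g=g_\nu$ with $\nu=\mathcal N(0,v^2)$, so that $g(-t)=1-g(t)$. For $t>0$,
$$g(t)-\frac12=\mathrm E\,\frac{\sinh t}{2(\cosh t+\cosh W)}\in\Big(0,\ \sigma(t)-\frac12\Big).$$
Hence the strictly decreasing function $H(\lambda)=\mathrm E[Z\{g(Z)-\sigma(\lambda Z)\}]$ has a unique zero $\lambda\in(0,1)$.

Put $q(t)=\sigma(\lambda t)$. Then $q(Z)$ solves all the logistic score equations. The intercept equation holds by symmetry, and those orthogonal to $Z$ hold by Gaussian independence. So $q(Z)$ is the population fit. Conditioning on $Z$ and using the symmetry between the arms gives the stated bias formula, with
$$c(a,v)=\frac{\mathrm E[Zg(Z)/q(Z)]}{a^2\,\mathrm E[g(Z)/q(Z)]}. \tag{3}$$

To determine the sign, we use two known facts.

- For $0<\lambda<1$, we have $\sigma(\lambda t)=\int\sigma(t+w)f_\lambda(w)\,dw$, where $f_\lambda(w)=\sin(\lambda\pi)/[2\pi\{\cosh(\lambda w)+\cos(\lambda\pi)\}]$ is a probability density (Wang and Louis, 2003).
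- The logistic density $\sigma'$ is a Pólya frequency function, so convolution with it does not increase the number of sign changes of a bounded function (Karlin, 1968).

As a function of $u=w^2$, the expression $\cosh(\lambda w)+\cos(\lambda\pi)$ is entire of order $1/2$, and all its zeros are negative. By Hadamard factorization it equals $C\prod_k(1+u/c_k)$ with $c_k>0$. Its logarithm is therefore strictly concave on $u\ge0$. If $\phi_v$ is the $\mathcal N(0,v^2)$ density, then $\log(f_\lambda/\phi_v)$ is strictly convex in $w^2$, so $\phi_v-f_\lambda$ has at most four real zeros.

The difference $F$ of the two distribution functions vanishes at $\pm\infty$, so by Rolle's theorem it has at most three zeros. Thus $g-q=\sigma'*F$ has at most three sign changes. Being odd, it has at most one on $(0,\infty)$. It is positive for large $t$, because $1-g(t)\le e^{-t+v^2/2}$ and $\lambda<1$. It is negative somewhere on $(0,\infty)$, because $H(\lambda)=0$. So it changes from negative to positive at some $t_0>0$.

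Since $t\{g(t)-q(t)\}$ is even and $H(\lambda)=0$,
$$\mathrm E\Big[\frac{Zg}{q}\Big]=\mathrm E\big[Z(g-q)(1+e^{-\lambda Z})\big]=\mathrm E\big[Z(g-q)\{\cosh(\lambda Z)-\cosh(\lambda t_0)\}\big]>0 .$$

Now let $a\to\infty$. For fixed $\lambda'\in(0,1]$, dominated convergence gives
$$\sqrt{2\pi}\,aH(\lambda')\to\int t\{g(t)-\sigma(\lambda't)\}\,dt .$$
The limit is continuous in $\lambda'$, is negative at $1$, and tends to $+\infty$ as $\lambda'\downarrow0$. So $\lambda$ stays in a compact subset of $(0,1)$. The bound $g(t)\le\min(1,e^{t+v^2/2})$ shows that $g/q$ is uniformly bounded and that $(g/q)(ax)\to1\{x>0\}$ for $x\ne0$.

The unadjusted bias is given by (3) with $q$ constant, and also $g(ax)\to1\{x>0\}$. The ratio of the two biases therefore tends to $1$.

*Part 2.* The function $\psi_\nu(t)-t$ tends to $\log\mathrm Ee^{W}$ at $-\infty$ and to $-\log\mathrm Ee^{-W}$ at $+\infty$. These limits are finite, and they differ by Jensen's inequality. So the analytic function $\psi_\nu$ is not affine on any interval. Choose $t_1,t_2,t_3\in[-a,a]$ such that the points $(t_i,\psi_\nu(t_i))$ are not collinear.

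Let $(Z,V)$ equal each of these points with probability $(1-2\eta)/3$, and each of $x_\pm=(t_1,\pm\eta^{-1/2})$ with probability $\eta$. Take $\mathbf X_{\mathcal A}=\mathbf U=(Z-V,V)$, $\alpha_{\mathcal U}=(1,1)$ and $\alpha_0=0$.

As $\eta\to0$, the two rare points contribute $O(\eta^{1/2})$ to the population log-likelihood at each fixed parameter. The limiting log-likelihood is strictly concave and is maximized by the linear predictor $V$, which fits exactly. By concavity, the fitted coefficients converge to those of $V$. The fitted log-odds at $x_\pm$ are therefore $\pm\eta^{-1/2}(1+o(1))$.

It follows that the contribution of $x_-$ to $\mathrm E[D/q]$ diverges, while those of the other points stay bounded. The same holds for $x_+$ and $\mathrm E[(1-D)/(1-q)]$. Set $Y^T=-1$ at $x_-$ and $Y^T=1$ elsewhere. Set $Y^C=1$ at $x_+$ and $Y^C=-1$ elsewhere. Then $\mathrm{ATE}\to2$ and $\Delta^*\to-2$. Fix a small $\eta$ and apply Remark 1. ∎

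### Proof of Lemma 1

*Part 1.* The integral defining $g_\nu$ is holomorphic on $\mathbb S$. Let $\mathrm{Im}\,t=\vartheta\in(0,\pi)$. Every $\sigma(t+w)$ lies in
$$\{\zeta:\ 0<\arg(\zeta/(1-\zeta))\le\vartheta\}.$$
This set is the intersection of a closed disc with the open upper half-plane, so it also contains the average $g_\nu(t)$. By reflection, $g_\nu/(1-g_\nu)$ is finite and avoids $(-\infty,0]$ throughout $\mathbb S$. Its principal logarithm extends $\psi_\nu$, and $|\mathrm{Im}\,\chi_\nu(t)|\le|\mathrm{Im}\,t|/2<\pi/2$.

*Part 2.* Put $\psi(t)=t/2+\chi(t)$, so that $|\mathrm{Im}\,\psi|<\pi$. On $0<\mathrm{Im}\,t<\pi$, the bounded harmonic function $\mathrm{Im}\,\psi$ vanishes on the lower edge and has nonnegative lower limits on the upper edge. Hence it is nonnegative.

Thus $f(x)=\sigma(\psi(\log x))$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, positive on $(0,\infty)$, and has nonnegative imaginary part in the upper half-plane. Every such function has the form
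$$f(x)=c_0+c_1x+\int_{(0,\infty)}\frac{x}{x+y}\,d\mu(y),$$
with $c_0,c_1\ge0$ and $\mu$ a positive measure (Schilling et al., 2012, Theorem 6.2). Since $\chi$ is bounded, $f(0+)=0$ and $f(\infty)=1$. So $c_0=c_1=0$ and $\mu$ has mass one. Let $\nu$ be the law of $-\log y$ under $\mu$.

*Uniqueness and part 3.* The function $g_\nu$ is the distribution function of $\xi-W$, where $\xi$ is an independent standard logistic variable. The characteristic function of $\xi$ has no zeros. Both claims follow by dividing by it and applying Lévy's theorems. ∎

### Proof of Lemma 2

The case $b=\infty$ is immediate. For $b<\infty$, $\tau=h(t)$ and $w=h(u)$, the definition of $h$ gives
$$e^\tau=\frac{\cosh((t+b)/2)}{\cosh((t-b)/2)},\qquad e^u=\frac{\sinh((b+w)/2)}{\sinh((b-w)/2)}.$$
Using $\sigma(x)-\sigma(y)=\sinh((x-y)/2)/\{2\cosh(x/2)\cosh(y/2)\}$, we obtain
$$\frac{\sigma(t+w)-\sigma(t-b)}{\sigma(t+b)-\sigma(t+w)}=e^{\tau+u}.$$
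Equivalently,
$$\sigma(t+h(u))=\sigma(t-b)+\{\sigma(t+b)-\sigma(t-b)\}\,\sigma(\tau+u).$$
Average this over $u\sim\tilde\nu$. The last factor becomes $g_{\tilde\nu}(\tau)=\sigma(\tau+u^*)$, where $u^*=\chi_{\tilde\nu}(\tau)-\tau/2$. The same identity at $u^*$ then gives $g_\nu(t)=\sigma(t+h(u^*))$, which is (2). ∎

### Proof of Theorem 2

Write $\tau=h(Z)$. We first record two facts.

First, $h'$ is even and nonincreasing on $[0,\infty)$, and
$$\tfrac89\,\kappa\,e^{-|u|}\le h'(u-\tau/2)\le\kappa\qquad(u\in\mathbb R). \tag{4}$$
This is trivial for $b=\infty$. Otherwise $h'(x)=\sinh b/(\cosh b+\cosh x)$, so $h'(0)=\kappa$ and $|(\log h')'|\le1$. Since $|\tau|<b$, it remains to bound $h'(b/2)$. With $y=\cosh(b/2)$, we have $h'(b/2)/\kappa=2y^2/(2y^2+y-1)$, which is at least $8/9$ because $(y-2)^2\ge0$.

The second fact is a compactness property.

**(C)** Every sequence in $\mathbb R^d$ has a subsequence along which the products $\Pi$ converge pointwise to a function that dominates some $\Pi_s$, $s\in\mathbb R^d$.

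Indeed, pass to a limit in $[-\infty,\infty]^d$. A factor whose node escapes to infinity tends to $1$.

*Step 1: upper bounds.* Fix $s\in\mathbb R^d$ and let $\theta(\nu)=(g_{\tilde\nu}(s_j))_{j\le d}$. At a node repeated $m$ times, record the value and the first $m-1$ derivatives. This map is weakly continuous.

Suppose $\theta(\nu_1)=\theta(\nu_2)$. By Lemma 1, $\tanh\{(\chi_{\tilde\nu_1}-\chi_{\tilde\nu_2})/4\}$ maps $\mathbb S$ into the unit disc. It vanishes at the nodes, with multiplicity. The map $\zeta=\tanh(t/4)$ is a conformal bijection of $\mathbb S$ onto the disc, under which $\tanh((t-s_j)/4)$ is a Blaschke factor. Schwarz's lemma therefore gives
$$|\chi_{\tilde\nu_1}(\tau)-\chi_{\tilde\nu_2}(\tau)|\le4\,\mathrm{artanh}\,\Pi_s(\tau).$$
The increment of $h$ over an interval of length $2x$ is at most $2h(x)$. Hence, by (2),
$$|\psi_{\nu_1}(Z)-\psi_{\nu_2}(Z)|\le4\,\mathrm{artanh}\big(\kappa\,\Pi_s(\tau)\big). \tag{5}$$

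For a given value of $\theta$, let $g_+$ and $g_-$ be the pointwise supremum and infimum of $g_\nu$ over the laws with that value. They are Lipschitz, hence measurable. Taking $\ell$ to be the midpoint of their log-odds proves the upper bound in part 3.

For part 1, put $q=(g_++g_-)/2$ and use the weights $1/q$ and $1/(1-q)$. Let $x=(g_+-q)/q$ and $y=(g_+-q)/(1-q)$. The two integrands in (1) sum to at most $x+y$. By convexity,
$$\mathrm{logit}\,g_+-\mathrm{logit}\,g_-=2\,\mathrm{artanh}\,x+2\,\mathrm{artanh}\,y\ge4\,\mathrm{artanh}\frac{x+y}{2}.$$
So (5) gives $x+y\le2\kappa\Pi_s(\tau)$, and $R_d\le2\kappa Q_d$.

*Step 2: a sphere of instrument laws.* For $\gamma=(\gamma_0,\dots,\gamma_d)$ on the boundary of $[-1,1]^{d+1}$ and $|\zeta|<1$, apply Schur's recursion
$$f_d=\gamma_d,\qquad f_j(\zeta)=\frac{\gamma_j+\zeta f_{j+1}(\zeta)}{1+\gamma_j\zeta f_{j+1}(\zeta)}\quad(j=d-1,\dots,0).$$
Set $B_\gamma(t)=f_0(\tanh(t/4))$. By induction, $B_\gamma$ is holomorphic on $\mathbb S$, real on $\mathbb R$, bounded by one, and pointwise continuous in $\gamma$. Also $B_{-\gamma}=-B_\gamma$.

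If $k$ is the first index with $|\gamma_k|=1$, then $f_k\equiv\gamma_k$, so $f_0$ is a Blaschke product of degree $k\le d$. At real $t$, its factor corresponding to a zero $x+iy\in\mathbb S$ has squared modulus
$$\frac{\sinh^2((t-x)/4)+\sin^2(y/4)}{\cosh^2((t-x)/4)-\sin^2(y/4)}\ge\tanh^2\frac{t-x}{4}.$$
Adding arbitrary nodes if $k<d$, we find $s=s(\gamma)\in\mathbb R^d$ such that
$$|B_\gamma|\ge\Pi_s\quad\text{on }\mathbb R. \tag{6}$$

Fix $\rho\in(0,1)$. The function $\chi_\gamma=2\,\mathrm{artanh}(\rho B_\gamma)$ satisfies the hypotheses of Lemma 1(2). So there is $\nu_\gamma\in\mathcal P_b$ with $\chi_{\tilde\nu_\gamma}=\chi_\gamma$, and $\gamma\mapsto\nu_\gamma$ is continuous by Lemma 1(3).

Now take any continuous $\theta:\mathcal P_b\to\mathbb R^d$. The Borsuk–Ulam theorem gives $\gamma$ with $\theta(\nu_\gamma)=\theta(\nu_{-\gamma})$. The scheme uses the same weights, or the same working log-odds, under these two laws.

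*Step 3: lower bound in part 3.* For $b=\infty$, the two true log-odds differ by $2\chi_\gamma(Z)$. The triangle inequality and (6) give
$$\delta_{d,r}\ge\inf_s\|2\,\mathrm{artanh}(\rho\,\Pi_s(Z))\|_r .$$
Let $\rho\uparrow1$, apply (C) to near-minimizers, and use the lower semicontinuity of $L^r$ norms under pointwise convergence.

*Step 4: lower bound in part 1.* For $0<g_1\le g_2<1$ and any real $w$,
$$|g_1w-1|+|g_2w-1|\ge\frac{g_1}{g_2}(g_2w-1)-(g_1w-1)=1-\frac{g_1}{g_2}.$$
Apply this in both arms, with $g_1\le g_2$ the two reduced propensity scores at $Z$. Put $x=g_1/g_2$ and $y=(1-g_2)/(1-g_1)$. The integrands in (1), summed over the two laws, are at least
$$2-x-y\ge1-xy=1-e^{-J},\qquad J=|\psi_{\nu_\gamma}(Z)-\psi_{\nu_{-\gamma}}(Z)|.$$
Put $\beta=\rho|B_\gamma(\tau)|$. By (2) and (4),
$$J\ge\frac{16}{9}\kappa\big(1-e^{-|\chi_\gamma(\tau)|}\big)=\frac{32\kappa\beta}{9(1+\beta)},$$
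and hence
$$1-e^{-J}\ge\frac{J}{1+J}\ge\frac{32\kappa\beta}{9+41\beta}.$$
The larger of the two biases is at least their average. Using (6) and letting $\rho\uparrow1$, we obtain
$$R_d\ge\kappa\inf_s\mathrm E\,\frac{16\,\Pi_s(\tau)}{9+41\,\Pi_s(\tau)}\ge\frac{8}{25}\kappa Q_d. \tag{7}$$

*Step 5: part 2.* By the Schwarz–Pick lemma, every $\Pi_s$ is $\frac14$-Lipschitz. Here $\tau$ has compact support, so intervals of a fixed radius centered in that support have probabilities bounded away from zero. Thus for every $\epsilon>0$ there is $c_\epsilon>0$, independent of $d$ and $s$, such that $\mathrm E\,\Pi_s(\tau)<c_\epsilon$ implies $\Pi_s(\tau)\le\epsilon$ almost surely. By (7),
$$R_d\ge\kappa\min\Big\{\frac{16\,Q_d}{9+41\epsilon},\ \frac{8c_\epsilon}{25}\Big\}.$$
Since $Q_d\le\mathrm E|\tanh(\tau/4)|^d\to0$, the first term is eventually the smaller. Let $\epsilon\downarrow0$. ∎

### Proof of Theorem 3

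We may assume $Q_d>0$. Let $\mathcal F$ be the class of holomorphic functions on $\mathbb S$ that are real on $\mathbb R$ and bounded by one. It is convex and symmetric. We view it in $L^2$ through $\chi\mapsto\chi(\tau)$, where $\tau=h(Z)$.

For any subspace of dimension at most $d$, the projection of $B_\gamma$ on it is continuous and odd in $\gamma$. By Borsuk–Ulam it vanishes for some $\gamma$. By (6), that $B_\gamma\in\mathcal F$ is at distance at least $Q_d$ from the subspace.

We next use the classical maximal-volume argument. The supremum of the volumes of parallelepipeds spanned by $d$ elements of $\mathcal F$ is finite, and it is positive by the preceding paragraph. Choose $\chi_1,\dots,\chi_d$ attaining at least half of it. Each $\chi_i$ is at distance at least $Q_d/2$ from the span of the others, since otherwise replacing it would more than double the volume.

Thus $\chi=\sum_ic_i\chi_i$ satisfies $|c_i|\le2\|\chi\|_2/Q_d$. If $\|\chi\|_2\le Q_d/(2d)$, then $\sum_i|c_i|\le1$ and $\chi\in\mathcal F$. So $\mathcal F$ contains a $d$-dimensional Euclidean ball of radius
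$$\epsilon=\min\Big\{\frac{Q_d}{2d},\ \frac1{2\kappa}\sqrt{\frac dn}\Big\}.$$
By volume comparison, this ball contains $4^d$ points at mutual distances at least $\epsilon/4$.

By Lemmas 1 and 2, each point gives a law in $\mathcal P_b$. By (4), the corresponding log-odds have mutual $L^2$ distances between $2\kappa\epsilon/(9e)$ and $2\kappa\epsilon$.

Two Bernoulli laws whose log-odds differ by $x$ have Kullback–Leibler divergence at most $x^2/8$. Neither the law of $\mathbf X_{\mathcal A}$ nor that of $Y$ given $(\mathbf X_{\mathcal A},D)$ depends on $\nu$. So the divergence between any two of the sample laws is at most $n\kappa^2\epsilon^2/2\le d/8$. By Fano's inequality, any rule for identifying the law has average error probability at least
$$1-\frac{d/8+\log2}{d\log4}>\frac14 .$$
An estimator with $L^2$ error below $\kappa\epsilon/(9e)$ identifies the law, and the theorem follows. ∎

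### Proof of Corollary 1

By Theorem 2, the claims about $R_d$ reduce to bounds on $Q_d$.

*Part 1.* If $Z$ takes at most $d$ values, place nodes at their images under $h$. Conversely, if $Q_d=0$, then (C) and Fatou's lemma give $s$ with $\Pi_s(h(Z))=0$ almost surely.

For the other parts, put $G(u)=\log\coth(|u|/4)$. Then $-\log\Pi_s(t)=\sum_jG(t-s_j)$ and $\int_{\mathbb R}G=\pi^2$. Let $f$ be the density of $h(Z)$. For any probability density $\mu$, Jensen's inequality gives
$$\log Q_d\ge-d\,\sup_u\int G(t-u)\mu(t)\,dt-\int\mu\log\frac\mu f. \tag{8}$$

*Part 2.* The variable $h(Z)$ has density bounded below on its support $[-a',a']$, where $\tanh(a'/2)=\kappa\tanh(a/2)$. Put $k=\tanh(a'/4)$. We use three classical facts.

- **Grötzsch modulus.** For $0<x<1$, we have $M(2x/(1+x^2))=M(x^2)/2$ and $M(x)<\log(4/x)$ (Anderson et al., 1997). In particular, $\Lambda=M(k^2)/2$.
- **Zolotarev's theorem.** The least possible maximum modulus $z_d$ on $[-k,k]$ of a Blaschke product of degree $d$ is attained with real zeros, and $M(z_d^2)=d\,M(k^2)$ (Ng and Tsang, 2015).
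- **Equilibrium measure.** The Green equilibrium measure of $[-k,k]$ in the unit disc has density proportional to $\{(k^2-\zeta^2)(1-k^2\zeta^2)\}^{-1/2}$. Its Green potential is everywhere at most $M(k^2)/2$, the modulus of the slit disc (Saff and Totik, 1997, Section II.5).

The first two facts give $Q_d\le z_d<2e^{-\Lambda d}$. Under $\zeta=\tanh(t/4)$, the Green function becomes $G(t-u)$, and the equilibrium density becomes $\mu(t)\propto(\cosh a'-\cosh t)^{-1/2}$. For this $\mu$, the last integral in (8) is finite, so $Q_d\ge c\,e^{-\Lambda d}$ for some $c>0$ independent of $d$.

For $b=\infty$, Theorem 2(3) gives $\tanh\delta_{d,\infty}=2z_d/(1+z_d^2)$. The first two facts then give the exact formula.

*Part 3.* Put $L=(3\pi^2a^2d/2)^{1/3}$. Taking $\mu$ uniform on $[-L,L]$ in (8) gives
$$\log Q_d\ge-\frac{\pi^2d}{2L}-\frac{L^2}{6a^2}-O(\log L)=-\frac{L^2}{2a^2}-O(\log L).$$

For the upper bound, we place the nodes according to a continuous density, as in Ganelius (1976). Let $m(u)=(L^2-u^2)_+/(2\pi^2a^2)$, which has integral $d$. Choose $s_j$ with $\int_{-\infty}^{s_j}m=j-\frac12$. The counting function of the nodes differs from $\int_{-\infty}^um$ by at most one.

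The truncated kernel $G_L=\min(G,2\log L)$ has total variation $4\log L$, and $\int(G-G_L)=O(L^{-2})$. Since $\sup m=O(L^2)$, integration by parts gives, uniformly in $t$,
$$\sum_jG(t-s_j)\ge\sum_jG_L(t-s_j)\ge\int G(t-u)m(u)\,du-O(\log L).$$
The function $m$ is $O(L)$-Lipschitz and $\int|u|G(u)\,du<\infty$. So the right side is at least $\pi^2m(t)-O(L)$. Therefore
$$Q_d\le e^{O(L)}\int\exp\Big\{-\frac{(L^2-t^2)_++t^2}{2a^2}\Big\}dt=\exp\Big\{-\frac{L^2}{2a^2}+O(L)\Big\}.$$
Substituting for $L$ proves the formula for $\log R_d$. The statements about $d_n$ follow by inversion. ∎
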